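# Coded Placement Can Break the "PN" Collapse in the Cache-Aided MISO Broadcast Channel with Hybrid CSIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the "PN" Broadcast Channel, a multi-antenna transmitter knows the channels of some users perfectly and those of the others to finite precision. Perfect knowledge of one user's channel does not increase the sum Degrees-of-Freedom. Bazco-Nogueras and Elia reported the same collapse for coded caching with uncoded placement, and left a factor of 2.01 open for general placement. We show that the collapse does not extend to coded placement. We study the worst-case delivery time at high SNR with $L\ge2$ antennas, $K$ users and $N\ge K$ files, where between one and $L$ users provide perfect channel information and at least one does not. With one finite-precision user, we determine the whole rate-memory trade-off under arbitrary placement. With any number of them, we determine it for large caches, and also for small caches when the library is large enough. It follows that perfect channel information for a single user strictly shortens delivery, for some cache size, if and only if $(N,K)\neq(2,2)$. With $N=K$ and one such user, the cut-set bound $K(1-M)$ is attained exactly for cache sizes $M\le 2/(K+2)$, against $M\le1/K$ with finite precision only.

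## I. Introduction

Coded caching [2] lets one transmission serve several users with different requests. For the error-free shared link, the optimal rate-memory trade-off is known under uncoded placement [3]. Under arbitrary placement it is known within a factor of 2.00884 [4], and exactly in several regimes, including two users [5] and large caches [4].

With several antennas, the trade-off also depends on the channel state information at the transmitter (CSIT). Partial CSIT was studied in [7], the feedback cost of one-shot linear schemes in [8], and delayed CSIT in [9]. Bazco-Nogueras and Elia [1] introduced the cache-aided MISO Broadcast Channel (BC) in which a fixed set of $K_P\le L$ users provide perfect CSIT and the other $K_F$ users provide finite precision CSIT. Without caches this is the "PN" setting, whose Degrees-of-Freedom collapse was proved by Davoodi and Jafar [6] with Aligned Image Sets (AIS).

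The delivery time obtained in [1] is that of a shared link with $K_F+1$ users. It is stated there to be optimal under uncoded placement, and within a factor of 2.01 in general. For $K_P=1$ it shows no benefit from the CSIT. We are not aware of a later improvement in this regime.

In this work we show that coded placement does better, and we find by exactly how much in several regimes. Zero-forcing relieves a perfect-CSIT user of some of its interference cancellation. That user can then store differences of files, and unlock them by overhearing packets that must be sent to the other users anyway. With two users, three files and caches of one file, the optimal delivery time falls from $1$ to $8/9$.

Caches that are unlocked by another user's packets go back to the two-file example of [2], and were developed for the shared link in [10]–[12]. Cao et al. [13] solved a related asymmetric problem, with two users, unequal caches and private links. Zero-forcing toward users that cannot cancel interference from their caches is used in [14]. Our converses adapt the two shared-link arguments of [4] to a channel in which one user's signal can be compared with the others' in only one direction. The contributions here are the schemes, the matching asymmetric bounds, and the resulting separation.

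*Notation.* We write $[n]=\{1,\dots,n\}$, $x^+=\max(x,0)$, $W_{[j]}=(W_1,\dots,W_j)$ and $Z_{[j]}=(Z_1,\dots,Z_j)$. Logarithms are binary, and $\binom ab=0$ unless $0\le b\le a$. The letter $C$ denotes constants that depend on neither the power nor the block length.

## II. System Model and Problem Definition

### A. Communication Channel

A transmitter with $L\ge2$ antennas serves $K$ single-antenna users. At time $t\in[\tau]$, user $i$ receives
$$Y_i(t)=\mathbf h_i(t)\mathbf X(t)+\zeta_i(t).$$
The noise is i.i.d. $\mathcal{CN}(0,1)$, and $\frac1\tau\sum_t\mathbb E\|\mathbf X(t)\|^2\le P$. The channel coefficients have magnitudes in $[1/\Delta,\Delta]$ for a constant $\Delta$.

### B. Cache-aided Network

The library has $N\ge K$ independent uniform files $W_1,\dots,W_N$ of $B$ bits each. User $i$ stores an arbitrary function $Z_i$ of the library, of at most $MB$ bits. Here $M\in[0,N]$ is real, and $\gamma=M/N$. The users then reveal a demand $\mathbf d\in[N]^K$, and user $i$ must decode $W_{d_i}$.

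### C. Hybrid CSIT

We abbreviate $k=K_F\ge1$. Users $1,\dots,k$ provide finite precision CSIT and are called *F-users*. The other $K_P=K-k$ users provide perfect CSIT and are called *P-users*. Throughout, $1\le K_P\le L$.

The transmitted signal is a function of the library, the demand and the CSIT. Let $\mathcal H$ consist of all channel coefficients and the CSIT. It is independent of the library and known to the receivers.

Finite precision is the bounded density assumption of [1], [6]. Given the rest of $\mathcal H$, the $L\tau$ coefficients of any F-user have a joint density of at most $f_{\max}^{L\tau}$. As zero-forcing requires, the $K_P\times L$ channel matrix of the P-users has singular values bounded away from zero.

### D. Problem Definition

Let $T^\star$ be the infimum of the ratios $\tau/B$ at which every demand can be served with vanishing error probability as $B\to\infty$. The Normalized Delivery Time is
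$$\mathrm{NDT}=\limsup_{P\to\infty}T^\star\log P.$$
Our lower bounds also hold for the lower limit. By memory sharing, $\mathrm{NDT}$ is convex in $\gamma$.

We use two benchmarks.

- $R_u(\gamma)$ is the delivery time of [1]. It is the piecewise linear function through the points $\big(\frac r{k+1},\frac{k+1-r}{r+1}\big)$, $r=0,\dots,k+1$.
- $\mathrm{NDT}_0$ is the optimal NDT, under arbitrary placement, of the $L$-antenna channel with $k+1$ users who all provide finite precision CSIT.

Every shared-link scheme can be run in the second channel from one antenna, so $\mathrm{NDT}_0\le R_u$.

## III. Main Results

All statements assume $L\ge2$, $1\le K_P\le L$, $k\ge 1$ and $N\ge K$. Placement and delivery are unrestricted. We begin with a complete characterization for one F-user.

**Theorem 1.** *If $k=1$, then for every $\gamma\in[0,1]$,*
$$\mathrm{NDT}=\max\Big\{2-\frac{3N-2}{N-1}\gamma,\ \ \frac{2N-1}{N}-\frac{3N-2}{N}\gamma,\ \ 1-\gamma\Big\}.$$

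*Proof.* The scheme is in Section IV and the converse in Sections V-B and V-C. ∎

**Remark 1.** The corner points are $(0,2)$, $\big(\frac{N-1}{3N-2},1\big)$, $(\frac12,\frac12)$ and $(1,0)$. The ratio $R_u/\mathrm{NDT}$ is largest at the second one. For $k=1$, the factor 2.01 of [1] is therefore replaced by the sharp factor $\frac{3N-1}{3N-2}$.

**Example 1.** Take one F-user, one P-user and three files $a,b,c$ of seven packets each. The F-user stores packets 1 and 2 of every file. The P-user stores $a_j\oplus c_j$ and $b_j\oplus c_j$ for $j=3,4,5$. Thus $M=6/7$.

Suppose the F-user requests $a$ and the P-user requests $b$.

1. Three slots carry $a_3,a_4,a_5$ to both users. The P-user deduces $b_3,b_4,b_5$.
2. Two slots carry $b_1,b_2$ together with $a_6,a_7$, which are zero-forced at the P-user. The F-user cancels $b_1,b_2$.
3. Two slots carry $b_6,b_7$.

The other demands are served in the same way. The delivery time is $1$, whereas every shared-link scheme needs at least $2-M=8/7$ [5, Theorem 4.5].

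Next we allow any number of F-users.

**Theorem 2.** *Let $\gamma\ge\gamma_k\triangleq1-\frac{(k+1)(N-1)+1}{\binom{k+2}{2}(N-1)+k}$, a threshold that lies strictly between $\frac{k-1}{k+1}$ and $\frac k{k+1}$. Then*
$$\mathrm{NDT}=1-\gamma+\frac{\big(k-(k+1)\gamma\big)^+}{\binom{k+1}{2}+\frac1{N-1}}.\tag{1}$$
*In the same range, unless $(N,k)=(2,1)$,*
$$\mathrm{NDT}_0=R_u(\gamma)=1-\gamma+\frac{\big(k-(k+1)\gamma\big)^+}{\binom{k+1}{2}}.\tag{2}$$

*Proof.* See Sections IV and V-B. ∎

The shared-link counterpart of (2) is contained in [4, Theorem 4]. We prove (2) so that the comparison is between channels with the same antennas.

**Corollary 1.** *Let $K_P=1$. Then $\mathrm{NDT}=\mathrm{NDT}_0$ for all cache sizes if and only if $N=K=2$.*

*Proof.* If $(N,K)\ne(2,2)$, then (1) is smaller than (2) on $[\gamma_k,\frac k{k+1})$. If $N=K=2$, the trade-off of Theorem 1 is achieved on the shared link [2], and our converse also applies when both users are F-users. ∎

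We now turn to small caches.

**Theorem 3.** *Let $N\ge k(k+3)/2$. Put $\lambda=1$ if $K_P<L$, and $\lambda=\frac L{L-1}$ if $K_P=L$. Whenever $(k+\lambda)\gamma+\frac M{N-k}\le1$,*
$$\mathrm{NDT}=k+1-\frac{k(k+3)}2\,\gamma-\frac M{N-k}.\tag{3}$$

*Proof.* See Sections IV-F and V-C. ∎

In this range, $R_u$ is given by (3) with $M/N$ in place of $M/(N-k)$.

**Theorem 4.** *Let $K_P=1$ and $N=K$. Then $\mathrm{NDT}\ge K(1-M)$, with equality if and only if $M\le\frac2{K+2}$. In contrast, $\mathrm{NDT}_0>K(1-M)$ for every $M>\frac1K$.*

*Proof.* See Sections IV-F and V-D. ∎

The value $K(1-M)$ is achieved on the shared link for $M\le1/K$ [10]. For large $K$, feedback from one user thus almost doubles the range in which this bound is attained.

Finally, the improvement over [1] also holds at intermediate cache sizes.

**Theorem 5.** *If $0<\gamma<\frac k{k+1}$ and $(k+1)\gamma$ is not an integer, then $\mathrm{NDT}<R_u(\gamma)$.*

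*Proof.* See Section IV-E. ∎

**Remark 2.** The converse in [1] averages a chain bound (Lemma 3 below) over all orderings of the users, in order to transfer the shared-link bounds of [4, Theorem 2] to $K_P=1$. The AIS argument supports that chain only when the P-user comes last. In Example 1, putting the P-user first would give the false lower bound $1+2/7$, and the shared-link bound $2-M$ fails as well. Our results neither use the converse parts of the two theorems of [1] nor contradict their statements.

## IV. Achievability of Theorems 1–5

### A. Transmission Slots

If $K_P<L$, we add $L-K_P$ fictitious P-users with arbitrary requests. Their channel vectors are chosen orthonormal, and orthogonal to those of the real P-users. There are then exactly $L$ P-users. Let $\mathbf v_p(t)$ be the columns of the inverse of their channel matrix. These *beams* depend only on the CSIT, and their norms are bounded away from zero and infinity.

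Fix $\epsilon>0$. A *slot* has $\tau_0$ channel uses, and a *packet* has $(1-\epsilon)\tau_0\log P$ bits. In a slot, beam $p$ carries one packet $x_p$. The beams use independent Gaussian codebooks with power proportional to $P$.

**Lemma 1.** *Fix the number of slots. For large $P$, the following holds with vanishing error probability as $\tau_0\to\infty$.*

1. *P-user $p$ decodes $x_p$.*
2. *Suppose an F-user knows packets $y_p$ such that $x_p=y_p\oplus s$ on a given nonempty set $Q$ of beams, and $x_p=y_p$ on the others. Then it decodes $s$.*

*Proof.* P-user $p$ hears only beam $p$, with unit gain, which gives the first claim.

F-user $i$ subtracts the beams outside $Q$. Indexed by $s$, the remaining codewords form an i.i.d. Gaussian codebook for a channel with known gains $\mathbf h_i(t)\mathbf v_p(t)$, $p\in Q$. Fix $p\in Q$. By bounded density and a union bound over sets of times, the probability that $|\mathbf h_i(t)\mathbf v_p(t)|<\eta$ at more than $\epsilon\tau_0/2$ times of the slot is at most $C^{\tau}\eta^{\epsilon\tau_0}$. Since $\tau/\tau_0$ is fixed, this vanishes for a small $\eta$ independent of $P$. Any rate below $(1-\epsilon/2)\log(1+\eta^2P/C)$ is therefore decodable. ∎

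We let $\epsilon\to0$ at the end. A scheme with $F$ packets per file and $D$ slots then gives $\mathrm{NDT}\le D/F$. Putting the same packet on all beams *multicasts* it to every user.

The corners of $R_u$ are achieved as in [1]. All P-users take the last cache of the $(k+1)$-user scheme of [2], and beam $p$ carries the XORs of that scheme computed with $d_p$ as the last request. We now construct a new point for each $r\in[k]$.

### B. Placement

Split each file into packets $W^j_{n,S}$, indexed by sets $S\subseteq[k]$ with $|S|\in\{r-2,r-1,r\}$, where
$$j\in[N-1]\ \text{ if }|S|\in\{r-2,r\},\qquad j\in\{-(N-1),\dots,N-1\}\ \text{ if }|S|=r-1.$$
The number of packets per file is
$$F_r=(N-1)\tbinom k{r-2}+(2N-1)\tbinom k{r-1}+(N-1)\tbinom kr=(N-1)\tbinom{k+2}r+\tbinom k{r-1}.$$

Give each P-user a sign $\sigma_p\in\{+1,-1\}$, using both signs. This is possible because $L\ge2$. For $|S|=r-1$, exactly $N$ indices $j$ satisfy $\sigma_pj\le0$.

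F-user $i$ stores every packet with $i\in S$. P-user $p$ stores:

- **(a)** every packet with $|S|=r-2$;
- **(b)** every packet with $|S|=r-1$, $1\in S$ and $\sigma_pj\le0$;
- **(c)** the $N-1$ differences $W^j_{n,S}\oplus W^j_{N,S}$, $n\in[N-1]$, whenever $|S|=r-1$, $1\notin S$ and $\sigma_pj\le0$.

The numbers of packets stored by an F-user and by a P-user are, respectively,
$$N\Big[(N-1)\tbinom{k-1}{r-3}+(2N-1)\tbinom{k-1}{r-2}+(N-1)\tbinom{k-1}{r-1}\Big],$$
$$N(N-1)\tbinom k{r-2}+N^2\tbinom{k-1}{r-2}+N(N-1)\tbinom{k-1}{r-1}.$$
By Pascal's rule both equal $N\gamma_rF_r$, where
$$\gamma_r=\frac{(N-1)\binom{k+1}{r-1}+\binom{k-1}{r-2}}{F_r}.$$

### C. Transmit Signal

For $\chi\subseteq[k]$, put $V^j_\chi=\bigoplus_{i\in\chi}W^j_{d_i,\chi\setminus\{i\}}$, with $V^j_\emptyset=0$. We use one slot for each of the following pairs $(\chi,j)$.

1. For $|\chi|=r-1$ and $j\in[N-1]$, beam $p$ carries $V^j_\chi\oplus W^{\sigma_pj}_{d_p,\chi}$.
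2. For $|\chi|=r$ and $|j|\le N-1$, beam $p$ carries $W^{|j|}_{d_p,\chi}$ if $\sigma_pj>0$, and $V^j_\chi$ otherwise.
3. For $|\chi|=r+1$ and $j\in[N-1]$, every beam carries $V^j_\chi$.

### D. Received Signal

*F-users.* A user $i\in\chi$ stores all packets with set index $\chi$. Since both signs occur, $V^j_\chi$ appears on at least one beam in every slot. By Lemma 1, user $i$ decodes $V^j_\chi$. It then removes the other summands with its cache and obtains $W^j_{d_i,\chi\setminus\{i\}}$. These are all its missing packets.

*P-users.* User $p$ obtains the packets $W^j_{d_p,S}$ as follows.

- If $|S|=r-2$, they are stored in (a).
- If $|S|=r$, they arrive directly in slots of type 2.
- If $|S|=r-1$ and $\sigma_pj>0$, they arrive in slots of type 1, where the interfering XOR is known from (a).
- If $|S|=r-1$, $\sigma_pj\le0$ and $1\in S$, they are stored in (b).
- If $|S|=r-1$, $\sigma_pj\le0$ and $1\notin S$, the user hears $V^j_{S\cup\{1\}}$ in a slot of type 2. All its summands except $W^j_{d_1,S}$ are stored in (b). The user thus learns $W^j_{d_1,S}$, and (c) then gives $W^j_{d_p,S}$.

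Nothing here requires the requests to be distinct.

### E. Delivery Time

There are $(N-1)\binom k{r-1}+(2N-1)\binom kr+(N-1)\binom k{r+1}$ slots. The delivery time is therefore
$$T_r=\frac{(N-1)\binom{k+2}{r+1}+\binom kr}{F_r}.$$
The point $(\gamma_r,T_r)$ is the weighted mean of
$$\Big(\frac r{k+2},\frac{k+2-r}{r+1}\Big)\quad\text{and}\quad\Big(\frac{r-1}k,\frac{k+1-r}{r}\Big),\tag{4}$$
with weights $(N-1)\binom{k+2}r$ and $\binom k{r-1}$. Both abscissas lie in $[\frac{r-1}{k+1},\frac r{k+1}]$. The first is interior, so $\gamma_r$ is interior too. On this interval,
$$R_u(\gamma)=\frac{2k+3-r}{r+1}-\frac{(k+1)(k+2)}{r(r+1)}\gamma .$$
The first point of (4) lies on this line, and the second lies $\frac{2(k+1-r)}{kr(r+1)}$ below it. Hence
$$T_r=R_u(\gamma_r)-\frac{2\binom{k-1}{r-1}}{r(r+1)F_r}.$$
Memory sharing with the two neighboring corners of $R_u$ proves Theorem 5.

For $r=k$, the value $\gamma_k$ is the threshold in Theorem 2, and
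$$T_k-(1-\gamma_k)=\frac{N-1}{F_k},\qquad k-(k+1)\gamma_k=\frac{(N-1)\binom{k+1}2+1}{F_k}.$$
So $(\gamma_k,T_k)$ satisfies (1). Memory sharing with $(\frac k{k+1},\frac1{k+1})$ and $(1,0)$ achieves (1) for all $\gamma\ge\gamma_k$.

For $k=1$ the new point is $(\frac{N-1}{3N-2},1)$. Together with the corners of $R_u$, it achieves Theorem 1.

### F. Small Caches

By monotonicity in $M$, it suffices to treat rational $M$. We view packets as vectors over a sufficiently large field of characteristic two. The *$m$-syndrome* of $N$ equal-sized blocks is their syndrome under an $[N,m]$ Reed–Solomon code. It occupies $N-m$ blocks, and together with any $m$ of the original blocks it determines the rest.

Split $W_n$ into parts $W_{n,1},\dots,W_{n,k}$ of size $z$ each, a part $W_{n,\star}$ of size $x=\frac M{N-k}$, and a part $W_{n,0}$ of size $w=1-kz-x$. Each P-user stores the $k$-syndrome of $(W_{n,\star})_{n\in[N]}$. The F-users proceed as follows.

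- For Theorem 3, $z=\gamma$, and user $i$ stores $(W_{n,i})_{n\in[N]}$.
- For Theorem 4, $z=M/2$, and user $i$ stores the $(k-1)$-syndrome of $(W_{n,i})_{n\in[N]}$. This has two blocks because $N=k+1$. Here $\lambda=1$.

In both cases the hypothesis on $M$ says exactly that $w\ge\lambda z$. Delivery has four steps.

**Step 1.** For Theorem 3, multicast $W_{d_i,j}\oplus W_{d_j,i}$ for all pairs of F-users, in time $\binom k2z$. For Theorem 4, multicast for each $i\in[k]$ the parts $W_{n,i}$ of $k-1$ distinct files that include all requests of the other F-users, in total time $k(k-1)z$. In either case, F-user $i$ now knows $W_{n,i}$ for all $n$ and $W_{d_i,j}$ for all $j\in[k]$.

**Step 2.** Multicast $W_{n,\star}$ for $k$ distinct files that include $d_1,\dots,d_k$, in time $kx$. Every user now knows the $\star$-part of its file.

**Step 3.** For each $i\in[k]$, deliver $W_{d_i,0}$ to user $i$ and $W_{d_p,i}$ to every real P-user $p$, in time $w$.

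If $K_P<L$, send $W_{d_i,0}$ on a fictitious beam and $W_{d_p,i}$ on beam $p$. User $i$ knows the latter parts, so Lemma 1 applies.

If $K_P=L$, number the beams $1,\dots,L$. Take $L$ packets $a_1,\dots,a_L$ of $W_{d_i,0}$, and for each beam $p$ take $L-1$ packets $c_{p,1},\dots,c_{p,L-1}$ of the part wanted by its user. Send them in $L$ slots:

- In slot $0$, beam $p$ carries $a_p$.
- In slot $q\in[L-1]$, beam $q$ carries $c_{q,q}\oplus a_q$, and every other beam $p$ carries $c_{p,q}$.

Each P-user recovers its packets. User $i$ decodes $a_q$ from slot $q$, and then $a_L$ from slot $0$. Repeating this serves the P-users while using an amount $\lambda z\le w$ of $W_{d_i,0}$. The rest of $W_{d_i,0}$ is multicast.

**Step 4.** Send $W_{d_p,0}$ on beam $p$, for all $p$ at once, in time $w$.

Steps 2–4 take time $kx+(k+1)w=k+1-x-k(k+1)z$. Adding Step 1 gives (3) in the first case, and $k+1-x-2kz=K(1-M)$ in the second.

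## V. Converse of Theorems 1–4

We first collect the entropy inequalities satisfied by every scheme, and then treat large and small caches in turn. We keep only one P-user, labeled $k+1$, and fix the requests of the others arbitrarily. When bounding $\mathrm{NDT}_0$, user $k+1$ is an F-user instead.

### A. Lower Bounding the Achievable Delivery Time

Let $\bar Y_i^{\mathbf d}$ be the sequence $(\mathbf h_i(t)\mathbf X(t))_{t\in[\tau]}$ under demand $\mathbf d$, rounded to the nearest Gaussian integers. Given $\mathcal H$, it is a function of the library.

**Lemma 2.** *Let $i$ be an F-user, $j$ any user, and $U$ any function of the library. For large $P$,*
$$H(\bar Y_j^{\mathbf d}\mid U,\mathcal H)\le H(\bar Y_i^{\mathbf d}\mid U,\mathcal H)+\tau(\log\log P+C).$$

*Proof.* This is a form of the AIS inequality of [6]. Appendix A proves it for our model. ∎

The power constraint gives $H(\bar Y_i^{\mathbf d})\le\tau(\log P+C)$. The difference $Y_i-\bar Y_i^{\mathbf d}$ is the noise plus a bounded rounding error, so
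$$I(W_{d_i};Y_i\mid\bar Y_i^{\mathbf d},Z_i,\mathcal H)\le C\tau.$$
With error probability $\varepsilon$, Fano's inequality then gives $H(W_{d_i}\mid\bar Y_i^{\mathbf d},Z_i,\mathcal H)\le1+\varepsilon B+C\tau$.

Take any sequence of codes with $P,B\to\infty$, $\varepsilon\to0$ and $\tau\log P/B\to T<\infty$. There are finitely many collections of the variables $W_n,Z_i,\bar Y_i^{\mathbf d}$, and each has $H(\cdot\mid\mathcal H)/B\le N$. Along a subsequence these normalized entropies converge to a function $\mathsf H$. It satisfies all Shannon inequalities and the following properties.

- **(E1)** The files are independent with entropy $1$ each, they determine all the variables, and $\mathsf H(Z_i)\le M$.
- **(E2)** $\mathsf H(\bar Y_i^{\mathbf d})\le T$ and $\mathsf H(W_{d_i}\mid\bar Y_i^{\mathbf d},Z_i)=0$.
- **(E3)** $\mathsf H(\bar Y_j^{\mathbf d}\mid U)\le\mathsf H(\bar Y_i^{\mathbf d}\mid U)$ for every F-user $i$, every user $j$, and every collection $U$ of files and caches.

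It remains to bound $T$ from these properties. The next lemma is the chain bound of [4, Lemma 2] and [1, Lemma 2], with the restriction on the ordering made explicit.

**Lemma 3.** *Let $i_1,\dots,i_s$ be distinct users, all F-users except possibly $i_s$. For any distinct files $n_1,\dots,n_s$,*
$$T\ge\sum_{j=1}^s\mathsf H(W_{n_j}\mid W_{n_1},\dots,W_{n_{j-1}},Z_{i_1},\dots,Z_{i_j}).$$

*Proof.* Choose a demand with $d_{i_j}=n_j$. Let $U_j$ consist of the first $j$ of these files and caches. By (E2),
$$\mathsf H(\bar Y_{i_j}\mid U_{j-1})\ge\mathsf H(\bar Y_{i_j}\mid U_{j-1},Z_{i_j})=\mathsf H(W_{n_j}\mid U_{j-1},Z_{i_j})+\mathsf H(\bar Y_{i_j}\mid U_j).$$
For $j<s$, the last term is at least $\mathsf H(\bar Y_{i_{j+1}}\mid U_j)$ by (E3). Iterate, starting from $T\ge\mathsf H(\bar Y_{i_1})$. ∎

### B. Proof of Theorem 2

Fix a file index $a$, and put $\beta_i=\mathsf H(W_a\mid Z_i)$. By (E2), $\beta_i\le T$. The average of $\beta_i$ over $a$ is at least $\mathsf H(W_{[N]}\mid Z_i)/N\ge1-\gamma$. Hence $\rho\triangleq T-1+\gamma$ is nonnegative, and the average of $T-\beta_i$ over $a$ is at most $\rho$.

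For each user $j$, consider the $N-1$ demands in which $j$ requests a file other than $a$ and everyone else requests $a$. Let $\mathbf Y_j$ collect the signals $\bar Y_j^{\mathbf d}$ for these demands. Then $(\mathbf Y_j,Z_j,W_a)$ determines the library.

Let $i\ne j$ be an F-user. It requests $W_a$ in each of these demands, so (E3) and (E2) give
$$\mathsf H(\bar Y_j^{\mathbf d}\mid Z_i,W_a)\le\mathsf H(\bar Y_i^{\mathbf d}\mid Z_i,W_a)=\mathsf H(\bar Y_i^{\mathbf d}\mid Z_i)-\beta_i\le T-\beta_i.$$
Therefore
$$\mathsf H(\mathbf Y_j\mid Z_i,W_a)\le(N-1)(T-\beta_i).\tag{5}$$

Order the users as $i_0,i_1,\dots,i_k$, where $i_1,\dots,i_k$ are F-users. In this argument the P-user comes *first*. Write $\mathbf Y_{<m}=(\mathbf Y_{i_0},\dots,\mathbf Y_{i_{m-1}})$. By (5),
$$\begin{aligned}
\mathsf H(\mathbf Y_{i_m}\mid\mathbf Y_{<m},W_a)&\ge\mathsf H(\mathbf Y_{i_m}\mid\mathbf Y_{<m},W_a,Z_{i_m})\\
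&=N-\mathsf H(\mathbf Y_{<m},W_a,Z_{i_m})\\
&\ge N-M-\beta_{i_m}-m(N-1)(T-\beta_{i_m}).
\end{aligned}$$
For $m=0$, inequality (5) is not used. The left-hand sides sum to at most $\mathsf H(W_{[N]}\mid W_a)=N-1$. Since $N-M-T=(N-1)(1-\gamma)-\rho$, summing and rearranging gives
$$(N-1)\big(k-(k+1)\gamma\big)\le(k+1)\rho+\sum_{m=0}^k\big(m(N-1)-1\big)(T-\beta_{i_m}).\tag{6}$$

*Hybrid CSIT.* The term $m=0$ is nonpositive, and we drop it. The other coefficients are nonnegative and sum to $\binom{k+1}2(N-1)-k$. Averaging over $a$ yields
$$(N-1)\big(k-(k+1)\gamma\big)\le\Big(\tbinom{k+1}2(N-1)+1\Big)\rho.$$
Together with $\rho\ge0$, this shows that (1) is a lower bound for every $\gamma$. For $k=1$ it gives the second and third terms of Theorem 1.

*Finite precision only.* Now (6) holds for every ordering. After averaging over orderings and over $a$, all factors $T-\beta_{i_m}$ become the same number, which is at most $\rho$. Their coefficients sum to $\binom{k+1}2(N-1)-(k+1)$. This is nonnegative when $k(N-1)\ge2$, that is, unless $(N,k)=(2,1)$. Hence $k-(k+1)\gamma\le\binom{k+1}2\rho$, which is the lower bound in (2). It equals $R_u$ for $\gamma\ge\frac{k-1}{k+1}$. ∎

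### C. Proof of Theorem 3

From here on we need $\mathsf H$ only on files and caches. We replace it by its average over all permutations of the files and of the F-users. This preserves the Shannon inequalities, (E1) and Lemma 3. Define
$$e_j=1-\mathsf H(W_j\mid W_{[j-1]},Z_{[j]}),\qquad j\in[k+1],$$
$$m_j=\tfrac1j\mathsf H(Z_{[j]}\mid W_{[j-1]})\quad(j\in[k]),\qquad m_{k+1}=\tfrac1k\mathsf H(Z_{[k]}\mid W_{[k]}).$$
Lemma 3 gives $T\ge k+1-\sum_je_j$. By symmetry in the files and subadditivity,
$$(N-j+1)(1-e_j)\ge\mathsf H(W_{[N]}\mid W_{[j-1]},Z_{[j]})=N-j+1-\mathsf H(Z_{[j]}\mid W_{[j-1]}).$$
Consequently,
$$e_j\le\frac{j\,m_j}{N-j+1}\quad(j\in[k]),\qquad e_{k+1}\le\frac{k\,m_{k+1}+M}{N-k}.\tag{7}$$
For $j\in[k]$ we also have
$$e_j=\mathsf H(Z_{[j]}\mid W_{[j-1]})-\mathsf H(Z_{[j]}\mid W_{[j]})\le j(m_j-m_{j+1}).\tag{8}$$
For $j<k$, this is Han's inequality for the symmetric caches $Z_1,\dots,Z_{j+1}$. For $j=k$, it is the definition of $m_{k+1}$.

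Put $c_{k+1}=k$ and $c_j=c_{j+1}+j$, so that $c_1=k(k+3)/2\le N$. We claim that
$$\sum_{i=j}^{k+1}e_i\le\frac{c_jm_j}{N-j+1}+\frac M{N-k},\qquad j\in[k+1].\tag{9}$$
For $j=k+1$ this is (7). Suppose it holds for $j+1$, and let $\theta=c_{j+1}/(N-j)$. Since $c_{j+1}\le N-1\le j(N-j)$, we have $\theta\le j$. Combining (8) and (7) with weights $\theta/j$ and $1-\theta/j$ gives
$$e_j+\theta m_{j+1}\le\Big(\theta+\frac{j-\theta}{N-j+1}\Big)m_j=\frac{c_jm_j}{N-j+1}.$$
This proves (9) for $j$.

Taking $j=1$ and using $m_1\le M$ shows that (3) is a lower bound for every $M$. For $k=1$ it is the first term of Theorem 1, whose proof is now also complete. ∎

### D. Proof of Theorem 4

Here $N=K=k+1$, and $\mathsf H$ is symmetrized as above. Put
$$u=\mathsf H(Z_k\mid Z_{[k-1]},W_{[k-1]}),\qquad v=\mathsf H(Z_K\mid Z_{[k]},W_{[k]}),\qquad\delta=T-K(1-M).$$
Lemma 3 for the users $1,\dots,K$ gives
$$\begin{aligned}
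T&\ge\mathsf H(W_{[k-1]}\mid Z_{[k-1]})+\mathsf H(W_k\mid W_{[k-1]},Z_{[k]})+\mathsf H(W_K\mid W_{[k]},Z_{[K]})\\
&=K-\mathsf H(Z_{[k-1]})-u-v .
\end{aligned}$$
Thus $\delta\ge2M-u-v$. Since $u,v\le M$, we get $\delta\ge0$ and $u,v\ge M-\delta$.

Lemma 3 for the users $1,\dots,k-1,K$ gives
$$T\ge\mathsf H(W_{[k]}\mid Z_{[k-1]},Z_K)\ge k(1-M)+\mathsf H(Z_{[k-1]},Z_K\mid W_{[k]}).$$
Therefore
$$1-M+\delta\ge\mathsf H(Z_{[k-1]}\mid W_{[k]})+v.\tag{10}$$

Apply submodularity to $(Z_{[k-1]},W_{[k]})$ and $(Z_{[k-1]},W_{[k-1]},W_K)$. These have equal entropy, and together they contain the library. Hence
$$2\,\mathsf H(Z_{[k-1]}\mid W_{[k]})\ge\mathsf H(Z_{[k-1]}\mid W_{[k-1]})\ge(k-1)u,$$
where the last step uses the chain rule and the symmetry of the F-users. Now (10) gives $1-M+\delta\ge\frac K2(M-\delta)$, that is,
$$\delta\ge M-\frac2{K+2}.$$

If all users are F-users, we symmetrize over all of them. Then $\mathsf H(Z_{[k-1]}\mid W_{[k]})\ge(k-1)v$. In that case (10) gives $1-M+\delta\ge k(M-\delta)$, that is, $\delta\ge M-\frac1K$. ∎

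## VI. Conclusions

For $L\ge2$ and $N\ge K\ge2$, coded placement turns the perfect CSIT of one user into a strictly shorter delivery time at some cache sizes, except when $N=K=2$. For $1\le K_P\le L$, we determined the optimal trade-off completely with one F-user. With any number of F-users, we determined it for large caches and, given a large enough library, for small caches.

The gain comes from coding across files, and the gains exhibited here vanish as $N\to\infty$ with the number of users fixed. In the exactly solved regimes, our converses show that this is unavoidable. For two or more F-users, the exact trade-off outside the ranges of Theorems 2–4 is not settled here.

## Appendix A: Proof of Lemma 2

We follow the AIS method of [6], with a weight that accounts for the unbounded input alphabet. Assume $j\ne i$, drop the superscript $\mathbf d$, and let $\mathcal H'$ be $\mathcal H$ without the coefficients $\mathbf h_i$. Given $(U,\mathcal H')$, the pair $(\mathbf X,\bar Y_j)$ takes finitely many values and is independent of $\mathbf h_i$.

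Given $(U,\mathcal H')$, draw for each possible value $y$ of $\bar Y_j$ a codeword $\xi_y$ from the conditional law of $\mathbf X$ given $\bar Y_j=y$. Make these draws independently of $(\bar Y_j,\mathbf h_i)$. Replacing $\mathbf X$ by $\xi_{\bar Y_j}$ leaves the joint law of $(U,\mathcal H,\bar Y_i,\bar Y_j)$ unchanged. With $G=(U,\mathcal H,\xi)$,
$$H(\bar Y_j\mid U,\mathcal H)=H(\bar Y_j\mid G)\le H(\bar Y_i\mid U,\mathcal H)+H(\bar Y_j\mid\bar Y_i,G).\tag{11}$$

Let $\mathcal A$ be the set of values $y$ for which $\xi_y$ produces the rounded output $\bar Y_i$ at user $i$. This set is determined by $(\bar Y_i,G)$ and contains $\bar Y_j$. Define
$$q(y)=\prod_{t=1}^\tau\big(1+|y(t)|^2/P\big)^{-1},\qquad q(\mathcal A)=\sum_{y\in\mathcal A}q(y).$$
Gibbs' inequality, Jensen's inequality and the power constraint give
$$H(\bar Y_j\mid\bar Y_i,G)\le\mathbb E\log\frac{q(\mathcal A)}{q(\bar Y_j)}\le\log\mathbb E\,q(\mathcal A)+C\tau.\tag{12}$$

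Condition on $(U,\mathcal H',\xi)$ and on $\bar Y_j=y_0$. The density of $\mathbf h_i$ is still at most $f_{\max}^{L\tau}$. For a possible value $y$, put $D(t)=\xi_y(t)-\xi_{y_0}(t)$.

The event $y\in\mathcal A$ requires $|\mathbf h_i(t)D(t)|\le\sqrt2$ for every $t$. Integrate first over the coefficient that multiplies the largest entry of $D(t)$. This shows that the admissible vectors $\mathbf h_i(t)$ have volume at most $C/(1+\|D(t)\|_\infty^2)$. Moreover,
$$|y(t)-y_0(t)|\le L\Delta\|D(t)\|_\infty+\sqrt2 .$$
The conditional probability that $y\in\mathcal A$ is therefore at most $\prod_tC/(1+|y(t)-y_0(t)|^2)$. Summing over $y$,
$$\mathbb E\,q(\mathcal A)\le\Big(C\sup_{z_0}\sum_{z}\frac1{(1+|z-z_0|^2)(1+|z|^2/P)}\Big)^{\tau},$$
where $z$ and $z_0$ range over the Gaussian integers.

The terms with $|z-z_0|\le\sqrt P$ sum to at most $C\log P$. By the Cauchy–Schwarz inequality, the others sum to at most
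$$\Big(\sum_{|z|>\sqrt P}|z|^{-4}\Big)^{1/2}\Big(\sum_z\big(1+|z|^2/P\big)^{-2}\Big)^{1/2}\le(C/P)^{1/2}(CP)^{1/2}=C.$$
Hence $\mathbb E\,q(\mathcal A)\le(C\log P)^\tau$. Substituting into (12) and (11) proves the lemma. ∎
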